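# Learning to Reject without Annotations: Trade-off between Inputs and References

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a rejector for a fixed predictor when nobody marks its outputs as right or wrong. Each of $n$ training inputs has up to $M$ acceptable outputs and comes with $k$ sampled references. We give a surrogate loss computed from the references alone, prove an $H$-consistency bound for it, and prove matching lower bounds for all learners. Let $c$ be the cost of rejection, $d$ the VC dimension of the rejectors, and $N=nk/(dM)$. For $k\le\sqrt M$ uniform references and $1\ll\log N\ll k$, the minimax excess rejection loss is $c\exp(-(1+o(1))k\sqrt{2\log N/M})$, provided the exponent exceeds a constant depending on $c$. Once $\log N\ge4k$, the exponent stops growing and equals $\sqrt{8k^3/(9M)}$. For non-uniform references, the finite-sample exponent is $2\sqrt{k\log N/M}$. All three constants are sharp.

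## 1 Introduction

A text generator that is occasionally wrong can still be deployed if a second model withholds its doubtful outputs. The standard objective for such a *rejector* charges one unit for an accepted error and a cost $c$ for a rejection (Chow, 1970; Cortes et al., 2016).

Mohri et al. (2023) identified a difficulty specific to generation. An input has many acceptable outputs, and a dataset lists only a few *references*, so an output that matches none of them may still be right. Their solution is to fix the predictor, annotate its outputs by hand, and train the rejector on the annotations. Later analyses of two-step rejection and deferral likewise observe the predictor's loss on each training point (Mao et al., 2024; Soen et al., 2026). As Mohri et al. note, annotations must be collected again for each new predictor.

References can be reused for every predictor, and a rejector needs only error rates, not a verdict on each example. Can many inputs with a few references each take the place of annotations? If so, at what rate do inputs trade against references?

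We determine this rate. If references are uniform over at most $M$ acceptable outputs and $M^{1/3}\ll k\ll M^{1/2}$, then reaching an excess loss $c\tau$, for a small fixed $\tau$, takes
$$n=\frac{dM}{k}\exp\Big((1+o(1))\frac{M\log^2(1/\tau)}{2k^2}\Big)$$
inputs, for every rejector family of VC dimension $d$. Thus annotations can be replaced even when a typical example contains neither a match with the predictor nor a repeated reference. Doubling $k$ divides the exponent by four. We also find the exact loss that remains with unlimited inputs, and the sharp exponent without uniformity.

The closest learning model is that of Cohen et al. (2024), who study precision and recall with one uniform reference per input. They show that vanishing excess loss is impossible, and observe that the size of the acceptable set is the missing quantity. Hanneke et al. (2026) study learning the predictor itself when several answers are correct. Estimating the size of a set from repeats is classical (Goodman, 1953; Harris, 1968).

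The closest rate is that of Wu and Yang (2019) for support size estimation. Its exponent also grows as the square root of a logarithm, and their upper and lower bounds differ by a constant factor in that exponent. Our lower bounds follow the approach through duality and complex analysis of Polyanskiy and Wu (2019) and Jana et al. (2020). The scale $k^3/M$ is familiar from polynomials bounded at the points $1/j$ (Aaronson and Shi, 2004; Zhandry, 2012), for which Chen et al. (2024) give interpolation bounds that are optimal up to constants. Our contribution is the joint dependence on $n$ and $k$, with exact constants, and a surrogate that attains it.

Section 2 states the problem. Section 3 builds substitutes for annotations, and Section 4 turns them into a surrogate loss. Section 5 gives the minimax bounds. Proofs appear in the appendix.

## 2 Learning problem

Let $\mathcal X$ be the input set, $\mathcal Y$ a countably infinite output set, and $f\colon\mathcal X\to\mathcal Y$ the fixed predictor. We describe a rejector by its acceptance probability $g\colon\mathcal X\to[0,1]$, so a score $r$ corresponds to $g=\mathbb I_{r>0}$. Let $a=+1$ if $f(x)$ is acceptable and $a=-1$ otherwise. The induced rejection loss of Mohri et al. (2023) is
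$$\ell_2(g,x,a)=\mathbb I_{a=-1}\,g(x)+c\,(1-g(x)).$$
We fix $c\in(0,1/2)$. We write $R_\ell(g)$ for the expectation of a loss $\ell$ and $R^*_{\ell,\mathcal R}$ for its infimum over a family $\mathcal R$. The usual measurability conventions apply.

**Distribution model.** An example is a pair $(x,\pi)\sim\mathcal D$, where $\pi$ is a distribution on $\mathcal Y$ whose support $A$ is the set of acceptable outputs. As in Mohri et al. (2023), $x$ need not determine $A$. The learner sees $x$ and $k$ independent references $y_1,\dots,y_k\sim\pi$, but never $a$. It knows an integer $M$, and we consider two models.

- In the *general model*, $\pi(y)\ge1/M$ for every $y\in A$.
- In the *uniform model*, $\pi$ is uniform on $A$, whose size $j$ is at most $M$ and may vary between examples.

Let $\mathcal R$ be a family of $\{0,1\}$-valued rejectors of VC dimension $1\le d<\infty$. The *minimax excess loss* is
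$$\Delta=\inf_{\hat g}\sup_{\mathcal D}\Big(\mathbb E\,R_{\ell_2}(\hat g)-R^*_{\ell_2,\mathcal R}\Big),$$
where $\hat g$ is any rejector computed from $n$ independent examples. Throughout, $N=nk/(dM)$. When all acceptable sets have size $M$ and $f$ is always right, $N$ is the expected number of references that match the predictor, per VC dimension.

## 3 Learning methods

We replace $\mathbb I_{a=-1}$ with a *pseudo-annotation* $\xi$, a real-valued function of $f(x)$ and the references that has nearly the right mean. It is based on one of two counts $U$, defined for an integer $s\ge2$ and an unending sequence of references.

| Model | Count $U$ | Weights $\gamma_i$ | $\sigma=\sum_i\gamma_i$ | Parameter $t$ |
|---|---|---|---|---|
| General | matches with $f(x)$ before the $s$-th non-match | $1,\dots,1$ | $s$ | $\sigma\,\pi(f(x))$ |
| Uniform | repeats before the $s$-th distinct value ($\infty$ if $j<s$) | $1,2,\dots,s-1$ | $\binom s2$ | $\sigma/j$ |

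The event $U=l$ depends only on the first $s+l$ references. Put $W(t)=\prod_i(1-\gamma_it/\sigma)$ and $1/W(t)=\sum_lh_lt^l$. Since $U$ is a sum of independent geometric variables,
$$\mathbb P(U=l)=p_t(l):=W(t)h_lt^l,\qquad 0\le W(t)\le e^{-t},\qquad h_l\ge1/l!.\tag{1}$$
The last inequality follows by expanding $(\sum_i\gamma_i/\sigma)^l=1$. A nonzero parameter $t$ is at least $\lambda=\sigma/M$.

**Lemma 1.** *Let $0<\epsilon<1/4$, $N>1$ and $\kappa=2(1-\epsilon)\sqrt{\log N}$. Define $\alpha_l$ by*
$$G(t)=e^{(1-\epsilon)t}\,\frac{\cos(\kappa\sqrt{t-\lambda})}{\cosh(\kappa\sqrt\lambda)}=\sum_{l\ge0}\alpha_l\frac{t^l}{l!},$$
*and let $G_D$ be the sum over $l\le D$. Then $\alpha_0=1$, and $|\alpha_l|\le6\sqrt l\,(1-\epsilon)^lN^{(1-\epsilon)/2}$ for $l\ge1$. For all $t\ge\lambda$,*
$$e^{-t}|G_D(t)|\le\beta:=\operatorname{sech}(\kappa\sqrt\lambda)+\sup_{l>D}|\alpha_l|.$$

### 3.1 Matching method

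In the general model, let
$$\xi=\frac{\alpha_U}{U!\,h_U}\,\mathbb I_{U\le D}.\tag{2}$$
By (1), its mean given $(x,\pi)$ is $W(t)G_D(t)$. This equals $1$ if $a=-1$ and has absolute value at most $\beta$ if $a=+1$. Moreover $|\xi|\le C_\epsilon N^{(1-\epsilon)/2}$, where $C_\epsilon$ denotes a constant depending only on $\epsilon$.

### 3.2 Collision method

In the uniform model, we can compare $f(x)$ with $y_1$, which is certainly acceptable. Reserve the last $k_1$ references and put
$$Z=\frac1{k_1}\sum_{i>k-k_1}\big(\mathbb I_{y_i=y_1}-\mathbb I_{y_i=f(x)}\big).$$
Given $(x,\pi)$ and the other references, $Z$ has mean $\mathbb I_{a=-1}/j$ and second moment at most $j^{-2}+2/(k_1j)$.

Suppose that $\hat\jmath$ is computed from the other references and satisfies $|\mathbb E\hat\jmath/j-1|\le\operatorname{sech}\theta$ for every size $j\le M$. Then $\xi=Z\hat\jmath/(1+\operatorname{sech}\theta)$ satisfies
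$$\rho\,\mathbb I_{a=-1}\le\mathbb E[\xi\mid x,\pi]\le\mathbb I_{a=-1},\qquad\rho=\tanh^2(\theta/2).\tag{3}$$
We use two size estimators. The first has a controlled variance.

**Lemma 2.** *The estimator*
$$\hat\jmath=\sum_{i=1}^{s-1}i\,\mathbb I_{y_1,\dots,y_i\text{ distinct}}-\frac{\sigma\,\alpha_{U+1}}{(U+1)!\,h_U}\,\mathbb I_{U<D}$$
*uses at most $s+D$ references. For every $j\le M$, it satisfies $|\mathbb E\hat\jmath/j-1|\le\beta$ and $\mathbb E\hat\jmath^2\le C_\epsilon N^{1-\epsilon}j^2$.*

The second is designed for bias alone. For $m<M$, define $\theta_{m,M}\ge0$ by
$$\cosh\theta_{m,M}=\max\big\{P(0):\ \deg P\le m,\ |P(1/j)|\le1\text{ for }j=1,\dots,M\big\}.\tag{4}$$

**Lemma 3.** *There is an estimator using $m$ references such that $|\hat\jmath|\le2m(2e)^m$ and $|\mathbb E\hat\jmath/j-1|\le\operatorname{sech}\theta_{m,M}$ for every $j\le M$.*

## 4 Surrogate rejection loss

By (3), $\xi$ undercounts errors by an unknown factor in $[\rho,1]$ that can vary with $x$. We compensate with a logarithmic penalty on acceptance:
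$$\ell_1(g,x,\xi)=-\frac{\xi}{1-\rho}\log\big(1-(1-\rho)g(x)\big)+c\,(1-g(x)).$$
At prediction time, we multiply the odds of acceptance by $\rho$. That is, we use
$$g_\rho=\frac{\rho g}{1-(1-\rho)g}.$$
The risk $R_{\ell_1}$ is convex in $g$, although its empirical version need not be, since $\xi$ can be negative. The following is an $H$-consistency bound in the sense of Awasthi et al. (2022), with an additive term due to the missing annotations.

**Theorem 4.** *Assume (3), and let $\mathcal G$ be any convex family of rejectors. For $g\in\mathcal G$, put $\mathcal E=R_{\ell_1}(g)-R^*_{\ell_1,\mathcal G}$. Then*
$$R_{\ell_2}(g_\rho)-R^*_{\ell_2,\mathcal G}\le ce^{-\theta}+\mathcal E+\frac{\sqrt{2\mathcal E}}\rho.$$

Our algorithm minimizes the empirical surrogate loss over the convex hull of $\mathcal R$ and returns $\hat g_\rho$. The next section shows that it is asymptotically optimal, even when $\theta$ stays bounded.

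## 5 Minimax bound

### 5.1 Preliminaries

We first solve the extremal problem (4) asymptotically.

**Proposition 5.** *If $M\to\infty$ and $M^{1/4}\le m=o(M)$, then $\theta_{m,M}=(1+o(1))\sqrt{8m^3/(9M)}$.*

Our lower bounds use two laws of $\pi$ whose error rates lie on opposite sides of $c$. For $\tanh\theta\ge2c$, put
$$b=c\coth\theta\le\tfrac12,\qquad\delta=\frac c{\sinh\theta}=\frac b{\cosh\theta}.\tag{5}$$

**Proposition 6.** *Suppose that, at each input, the model allows two laws of $\pi$ with $\mathbb P(a=-1)=b\pm\delta$. Suppose that the resulting laws $Q_\pm$ of the references satisfy $\sum(\sqrt{Q_+}-\sqrt{Q_-})^2\le\mathsf h^2$. Then*
$$\Delta\ge ce^{-\theta}\big(1-\mathsf h\sqrt{n/d}\big).$$

### 5.2 Bound

We now consider sequences of problems with $M\to\infty$ and $N\to\infty$. The family $\mathcal R$ may vary along the sequence.

**Theorem 7.** *In the uniform model, let $k\le\sqrt M$, and consider either of the following cases:*

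1. *$\log N=o(k)$, with $\vartheta=k\sqrt{2\log N/M}$;*
2. *$\log N\ge4k$, with $\vartheta=\sqrt{8k^3/(9M)}$.*

*If $\liminf\tanh\vartheta>2c$, then*
$$\Delta=c\,e^{-(1+o(1))\vartheta},$$
*and the algorithm of Section 4 attains this value.*

The condition on $\vartheta$ is mild at high precision. For $c=0.07$, a value used by Mohri et al. (2023), $\vartheta\ge0.15$ suffices. When $\vartheta$ converges, the theorem gives the limit of the minimax loss itself.

**Theorem 8.** *In the general model, let $k\le M$ and $\log N=o(k)$. If $\vartheta=2\sqrt{k\log N/M}\to\infty$, then $\Delta=e^{-(1+o(1))\vartheta}$.*

### 5.3 Discussion

Since $\Delta$ is non-increasing in $n$ and in $k$, Theorem 7 can be inverted.

**Corollary 9.** *In the uniform model, fix $\tau>0$ with $\tau^2<(1-2c)/(1+2c)$.*

1. *If $M^{1/3}\ll k\ll M^{1/2}$, the least $n$ with $\Delta\le c\tau$ is $\frac{dM}k\exp\big((1+o(1))\frac{M\log^2(1/\tau)}{2k^2}\big)$.*
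2. *If $n=\lceil dM^p\rceil$ for a fixed $p>1/2$, the least $k$ with $\Delta\le c\tau$ is $(1+o(1))\log(1/\tau)\sqrt{\frac M{(2p-1)\log M}}$.*

The two finite-sample exponents have the common form $2\sqrt{\sigma\log N/M}$, with $\sigma=k$ in the general model and $\sigma=\binom k2$ in the uniform model. At equal $N$, each *pair* of uniform references is thus worth one arbitrary reference.

With annotations, $O(d/(c\tau)^2)$ inputs suffice regardless of $M$. Part 2 of the corollary shows that a dataset of polynomial size needs about $\sqrt{M/\log M}$ references per input to replace them, even under exact uniformity. This gives a quantitative justification for the decision of Mohri et al. to annotate.

Our results are asymptotic and make no claim about running time. In the window where $\log N$ has the order of $k$ but is below $4k$, we have not determined the constant in the exponent.

## 6 Conclusion

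We analyzed learning to reject from references alone. The results are: (1) pseudo-annotations built from matches and repeats, using references that can serve any predictor; (2) a surrogate loss with an $H$-consistency bound over every convex family; (3) the asymptotic minimax loss for uniform references, both when inputs are the bottleneck and when references are; (4) the sharp finite-sample exponent for non-uniform references. A natural next step is to combine many references with a small number of annotations.

## A Pseudo-annotation proofs

**Proof of Lemma 1.** The function $G$ is entire and $G(0)=1$. For complex $t$, let $y=\sqrt{(|t|-\operatorname{Re}t)/2}$. Then $|\operatorname{Im}\sqrt{t-\lambda}|\le y+\sqrt\lambda$, so
$$|G(t)|\le2\exp\big((1-\epsilon)(|t|-2y^2)+\kappa y\big)\le2N^{(1-\epsilon)/2}e^{(1-\epsilon)|t|},$$
where we maximized over $y$. Cauchy's estimate at radius $l/(1-\epsilon)$, together with $l!\le e\sqrt l\,(l/e)^l$, gives the bound on $\alpha_l$. For real $t\ge\lambda$, we have $e^{-t}|G(t)|\le\operatorname{sech}(\kappa\sqrt\lambda)$ and $e^{-t}|G(t)-G_D(t)|\le\sup_{l>D}|\alpha_l|$. ∎

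**Proof of Lemma 2.** Write $\hat\jmath=S_1-S_2$. Let $w_i\le e^{-i(i-1)/(2j)}$ be the probability that $y_1,\dots,y_i$ are distinct. Then $iw_i=j(w_i-w_{i+1})$ and $w_s=W(t)$, so $\mathbb ES_1=j(1-W(t))$. By (1) and $\sigma=jt$, we have $\mathbb ES_2=jW(t)(G_D(t)-1)$. Hence $\mathbb E\hat\jmath=j(1-W(t)G_D(t))$, which gives the bias bound.

Since $(1+\dots+i)^2=1^3+\dots+i^3$, we have $\mathbb ES_1^2=\sum_{i<s}i^3w_i=O(j^2)$. Finally, (1) and Lemma 1 give
$$\mathbb ES_2^2\le\sigma^2e^{-t}\sum_{l\ge0}\frac{\alpha_{l+1}^2}{(l+1)^2}\frac{t^l}{l!}\le36N^{1-\epsilon}j^2\,t^2e^{-\epsilon t}\le C_\epsilon N^{1-\epsilon}j^2.\qquad∎$$

**Proof of Lemma 3.** Let $P$ attain (4). Then $Q(z)=z^{m+1}(1-P(1/z)/P(0))$ is a polynomial of degree at most $m$ with $Q(0)=0$. Newton's formula gives
$$Q(j)=\sum_{i=1}^m\binom jiq_i,\qquad q_i=\sum_{l=1}^i(-1)^{i-l}\binom ilQ(l).$$
Let $K$ be the number of distinct references, and let $\mathrm{Sur}(m,i)$ count the surjections from $m$ points onto $i$ points. Then
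$$\mathbb P(K=i)=\binom ji\mathrm{Sur}(m,i)\,j^{-m}.\tag{6}$$
Thus $\hat\jmath=q_K/\mathrm{Sur}(m,K)$ has mean $j(1-P(1/j)/P(0))$. The bound on $|\hat\jmath|$ follows from $|q_i|\le2^{i+1}i^{m+1}$ and $\mathrm{Sur}(m,i)\ge i!\,i^{m-i}\ge e^{-i}i^m$. ∎

## B $H$-consistency bound proof

**Proof of Theorem 4.** Let $\bar\eta=\mathbb P(a=-1\mid x)$ and $\bar\xi=\mathbb E[\xi\mid x]$, so that $\bar\xi\le\bar\eta\le\bar\xi/\rho$. Put $w=1-(1-\rho)g$. Then $g_\rho=\rho g/w$ and $1-g_\rho=(1-g)/w$. For any $g'\in\mathcal G$,
$$\begin{aligned}(g_\rho-g')(\bar\eta-c)&=g_\rho(1-g')\bar\eta-(1-g_\rho)g'\bar\eta-c(g_\rho-g')\\&\le(g-g')(\bar\xi/w-c)+c(g-g_\rho).\end{aligned}$$
The left side has expectation $R_{\ell_2}(g_\rho)-R_{\ell_2}(g')$. Since $w+\rho/w\ge2\sqrt\rho$,
$$g-g_\rho=\frac{1+\rho-w-\rho/w}{1-\rho}\le\frac{1-\sqrt\rho}{1+\sqrt\rho}=e^{-\theta}.$$

It remains to bound $\Gamma=\mathbb E[(g-g')(\bar\xi/w-c)]$. The function $\varphi(z)=R_{\ell_1}(g+z(g'-g))$ on $[0,1]$ satisfies $\varphi'(0)=-\Gamma$, $\varphi''\le\rho^{-2}$ and $\varphi(z)\ge\varphi(0)-\mathcal E$. Hence $\Gamma\le\mathcal E/z+z/(2\rho^2)$ for all $z\in(0,1]$. Optimizing over $z$ gives $\Gamma\le\mathcal E+\sqrt{2\mathcal E}/\rho$. ∎

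**Estimation error.** We use the following standard bound. If $\varphi_i$ is $v_i$-Lipschitz and $\varsigma_i$ are independent uniform signs, then
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal R}\sum_i\varsigma_i\varphi_i(g(x_i))\le\mathbb E\sup_{g\in\mathcal R}\sum_i\varsigma_iv_ig(x_i)\le C\Big(d\sum_iv_i^2\Big)^{1/2}.\tag{7}$$
The first step is the contraction lemma (Meir and Zhang, 2003). The second is Dudley's entropy integral with the covering bound of Haussler (1995).

The loss $\ell_1$ is $(1+|\xi|)/\rho$-Lipschitz in $g(x)$. By symmetrization, the empirical minimizer therefore has $\mathbb E\,\mathcal E=O(\sqrt V/\rho)$, where $V=(1+\mathbb E\xi^2)d/n$. If $V\le1$ and $\theta$ is bounded away from zero, Theorem 4 gives
$$\mathbb E\,R_{\ell_2}(\hat g_\rho)-R^*_{\ell_2,\mathcal R}\le ce^{-\theta}+O(V^{1/4}).\tag{8}$$

## C Extrapolation bounds

For a real polynomial $F$, let
$$u_F=\frac1\pi\int_0^\pi\log|2F-2\cos\phi|\,d\phi.$$
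This is the Green function of $[-1,1]$ composed with $F$. It is continuous and subharmonic on $\mathbb C$, satisfies $0\le u_F\le\log(2+2|F|)$, and equals $\operatorname{arccosh}\max(1,|F|)$ on $\mathbb R$.

Let $\omega$ be the arcsine law on $[0,M]$, that is, the law of $M\cos^2\phi$ for uniform $\phi$. A set of length $l$ has $\omega$-measure $O(\sqrt{l/M})$.

Suppose that $\deg P\le m$ and that $|P(1/j)|\le1$ at every integer $j$ of an interval $I\subseteq(0,M]$. The subset of $I$ where $|P(1/z)|>1$ consists of at most $2m+1$ intervals, none containing an integer. Therefore
$$\omega\{z\in I:|P(1/z)|>1\}=O(\sqrt{m/M}).\tag{9}$$

### C.1 Proof of Proposition 5

Fix $\epsilon\in(0,1/4)$ and write $\vartheta=\sqrt{8m^3/(9M)}$.

**Upper bound.** We interpolate at nodes drawn from a measure of density at most one, as in Rakhmanov (1996). The measure is an average of equilibrium measures, as in Kuijlaars and Van Assche (1999).

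*Step 1: the measure.* Under inversion, the equilibrium measure of $[1/q,1/p]$ becomes the probability measure $\omega_{p,q}$ on $(p,q)$ with density $\sqrt{pq}/(\pi t\sqrt{(t-p)(q-t)})$. Non-negativity of the Green function of that interval reads
$$2\operatorname{artanh}\sqrt{p/q}+\int\log|1-t/z|\,d\omega_{p,q}(t)\ge0.$$
Let $p_0=(1+\epsilon)(m+1)/2$. Take $(p,q)$ uniform on $[0,p_0]\times[(1-\epsilon)M,M]$, and put $\mu=(m+1)\mathbb E\,\omega_{p,q}$. Averaging gives
$$v(z):=\theta^++\int\log|1-t/z|\,d\mu(t)\ge0,$$
where
$$\theta^+=2(m+1)\,\mathbb E\operatorname{artanh}\sqrt{p/q}\le(1+o(1))\sqrt{\tfrac{1+\epsilon}{1-\epsilon}}\;\vartheta.$$

The density of $\mu$ at $t$ is the product
$$\frac2{(1+\epsilon)\pi t}\int_0^{\min(t,p_0)}\sqrt{\frac p{t-p}}\,dp\ \times\ \mathbb E\Big[\sqrt{\frac q{q-t}}\,\mathbb I_{q>t}\Big].$$
The first factor is at most $1/(1+\epsilon)$, and is $o(1)$ for $t\ge\sqrt{mM}$. The second is at most $2/\sqrt\epsilon$, and is $1+o(1)$ for $t\le\sqrt{mM}$. So the density is at most one for large $M$.

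*Step 2: interpolation.* Let $J$ be the set of integers $j\in[1,M]$ with $\lfloor\mu[0,j]\rfloor>\lfloor\mu[0,j-1]\rfloor$. Then $|J|=m+1$, and the counting function of $J$ is within $2$ of the distribution function of $\mu$.

For $z\in(0,M]$, put $\Phi(z)=\int\log|z-t|\,d\mu(t)$. The function $t\mapsto\log\max(1,|z-t|)$ has total variation at most $2\log M$ on $[0,M]$, and its $\mu$-integral lies in $[\Phi(z),\Phi(z)+2]$. Integration by parts thus gives, for $j\in J$,
$$\sum_{i\in J\setminus\{j\}}\log|z-i|\le\Phi(z)+2+4\log M,\qquad\sum_{i\in J\setminus\{j\}}\log|j-i|\ge\Phi(j)-4\log M.$$
Let $P$ attain (4), and apply Lagrange's formula on $J$ to $z^mP(1/z)$. Since $v(z)=\theta^++\Phi(z)-(m+1)\log z$,
$$|P(1/z)|\le e^2M^8\sum_{j\in J}\frac zj\,e^{v(z)-v(j)}\le e^2M^{10}e^{v(z)}.\tag{10}$$

*Step 3: removing the factor $M^{10}$.* The potential of $\omega$ is constant on $[0,M]$ and larger elsewhere. Hence $\int\log|1-\zeta/z|\,d\omega(z)\ge0$ for all $\zeta\in\mathbb C$, with equality for $\zeta\in[0,M]$. The equality gives $\int v\,d\omega=\theta^+$. The inequality, applied to the linear factors of $2P-2\cos\phi$, gives $u_P(0)\le\int u_P(1/z)\,d\omega(z)$.

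The last integrand vanishes outside the set in (9). On that set it is at most $v+O(\log M)$, by (10). Since $v\ge0$,
$$\theta_{m,M}=u_P(0)\le\theta^++O\big(\sqrt{m/M}\,\log M\big)=\theta^++o(\vartheta).$$

**Lower bound.** We use a Faber polynomial weighted by a Blaschke product, a construction of the kind used by Widom (1969).

*Step 1: the Blaschke product.* Let $s=\lfloor(1-\epsilon)m/2\rfloor$. Let $z(q)$ be affine with $z(1/M)=1$ and $z(1/s)=-1$, and write $z=(w+w^{-1})/2$ with $|w|\le1$. The interval $[1/M,1/s]$ corresponds to $|w|=1$. The point $q=0$ corresponds to $w_0=e^{-t_0}$, and $q=1/i$ for $1\le i<s$ corresponds to $w=-e^{-t_i}$, where
$$\tanh\frac{t_0}2=\sqrt{\frac sM},\qquad r_i:=\tanh\frac{t_i}2=\sqrt{\frac{1-i/s}{1-i/M}}.$$
We have $s^{-1/2}\le r_i\le1$, $\sum_i1/r_i\le2s$ and $\sum_ir_i\le(2/3+o(1))s$. Define
$$B(w)=\prod_{i=1}^{s-1}\frac{w+e^{-t_i}}{1+e^{-t_i}w}=\sum_{l\ge0}b_lw^l,\qquad\eta=\sum_{l>m}|b_l|.$$

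Let $r=\epsilon/\sqrt s$ and $t=2\operatorname{artanh}r$. On $|w|=e^t$, the $i$-th factor has modulus at most $(r_i+r)/(r_i-r)$. Since $r/r_i\le\epsilon$,
$$\log|B(w)|\le\frac{2r}{1-\epsilon^2}\sum_i\frac1{r_i}\le\frac{2st}{1-\epsilon^2}\le\frac{mt}{1+\epsilon}.$$
Cauchy's estimate gives $\eta\le e^{-\epsilon mt/(1+\epsilon)}/t$. This is $o(1/M)$, because $t\ge2\epsilon/\sqrt m$ and $m\ge M^{1/4}$.

*Step 2: the polynomial.* Let $P(q)=\sum_{l\le m}b_lT_{m-l}(z(q))$, where $T_l$ is the Chebyshev polynomial, and let $B^*(w)=\sum_{l\le m}b_lw^{m-l}$. For $0<|w|\le1$,
$$|2P-w^{-m}B-B^*|\le\eta,\qquad|B^*|\le1+\eta,\qquad|B^*B-w^m|\le\eta.$$
The first bound follows from $2T_l(z)=w^l+w^{-l}$. The other two hold on the unit circle, where $|B|=1$, and extend inside by the maximum principle. At each point $q=1/j$, either $|w|=1$ or $B(w)=0$. Hence $|P(1/j)|\le1+\eta$ for all $j\le M$.

*Step 3: the value at zero.* By convexity of $\operatorname{artanh}$ on $[0,1)$,
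$$-\log B(w_0)=\sum_i2\operatorname{artanh}\big(r_i\sqrt{s/M}\big)\le t_0\sum_ir_i.$$
Put $\theta^-=mt_0+\log B(w_0)$. Then $1/B(w_0)\le e^{st_0}\le e^{\theta^-}$, and
$$\theta^-\ge2\sqrt{s/M}\,\big(m-(2/3+o(1))s\big)\ge(1-o(1))\sqrt{1-\epsilon}\;\vartheta.$$
Step 2 gives $2P(0)\ge e^{\theta^-}+e^{-\theta^-}-\eta(1+e^{\theta^-})$, so $\cosh\theta_{m,M}\ge(1-3\eta)\cosh\theta^-$. Since $\eta=o(1/M)=o(\log\cosh\theta^-)$, convexity of $\log\cosh$ yields $\theta_{m,M}\ge(1-o(1))\theta^-$.

Letting $\epsilon\to0$ in both bounds completes the proof. ∎

### C.2 Extrapolation with bounded coefficients

Assume the hypotheses of Theorem 7(1) or of Theorem 8, and fix $\epsilon\in(0,1/4)$. Take $s=k$ in Section 3. In both models, $\lambda\le1$ and $\vartheta=(2+o(1))\sqrt{\lambda\log N}$. Put
$$L=\tfrac{1+\epsilon}2\log N,\qquad t_*=L/\epsilon^2,\qquad D=\lceil6t_*\rceil,\qquad\Lambda=\cosh((1+4\epsilon)\vartheta).$$
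Define a set $\mathcal T$ and polynomials $\chi_l$ vanishing at zero as follows.

- In the uniform model, $\mathcal T=\{\sigma/j:j=1,\dots,M\}$ and $\chi_l(t)=t\,p_t(l)$.
- In the general model, $\mathcal T=[\lambda,\infty)$ and $\chi_l(t)=p_t(l)-\mathbb I_{l=0}$.

**Lemma 10.** *For large $M$, there are a signed measure $\nu$ of total mass one and a probability measure $\bar\nu\ge|\nu|/\Lambda$, both on $\mathcal T\cap[\lambda,D+2]$, such that $I_l=\int\chi_l\,d\nu$ and $\bar I_l=\int|\chi_l|\,d\bar\nu$ satisfy*
$$\sum_{l\ge0}I_l^2/\bar I_l\le\Lambda^2N^{-1-\epsilon+o(1)}.$$

**Proof.** For complex $t=O(L)$, we have $\log W(t)=-t+O(|t|^2/k)=-t+o(L)$. Consequently,
$$\sum_l|p_t(l)|=\frac{|W(t)|}{W(|t|)}=e^{|t|-\operatorname{Re}t+o(L)}.\tag{11}$$

*Step 1: extrapolation.* Let $F=F(0)-\sum_{l\le D}\tau_l\chi_l$ have real coefficients with $|\tau_l|\le e^L$, and suppose that $|F|\le1$ on $\mathcal T_*=\mathcal T\cap[\lambda,t_*]$. We claim that
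$$|F(0)|\le\Lambda_0:=\cosh((1+3\epsilon)\vartheta).\tag{12}$$

Evaluating at $t=\lambda$ first gives $|F(0)|\le e^{L+o(L)}$. Substitute $t=\lambda+\zeta^2$, and consider the rectangle
$$0\le\operatorname{Im}\zeta\le Y:=\sqrt{L/2},\qquad|\operatorname{Re}\zeta|\le X:=Y/\epsilon.$$
There $|t|\le t_*$ and $|t|-\operatorname{Re}t\le2Y^2=L$. By (11), the subharmonic function $u(\zeta)=u_F(\lambda+\zeta^2)$ is at most $(2+o(1))L$ on the rectangle.

Let $\operatorname{hm}(\zeta,\cdot)$ be harmonic measure in the upper half-plane, and let $E=\{\zeta\in[-X,X]:u(\zeta)>0\}$. The harmonic function
$$\psi(\zeta)=\frac{\operatorname{Im}\zeta}Y+2\operatorname{hm}\big(\zeta,\mathbb R\setminus[-X,X]\big)+\operatorname{hm}(\zeta,E)$$
is non-negative. Apart from finitely many points, its boundary values are at least one on the top side, on the vertical sides, and on $E$. The maximum principle gives $u\le(2+o(1))L\psi$.

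At $\zeta=i\sqrt\lambda$, the first two terms of $\psi$ sum to at most $(1+2\epsilon)\sqrt\lambda/Y$. In the general model, $E$ is empty. In the uniform model, the map $\zeta\mapsto\sigma/(\lambda+\zeta^2)$ sends $\operatorname{hm}(i\sqrt\lambda,\cdot)$ to $\omega$. Since $\deg F\le k+D=O(k)$, the third term is $O(\sqrt{k/M})$ by (9), and $L\sqrt{k/M}=O(\vartheta\sqrt{L/k})=o(\vartheta)$.

In both models, therefore,
$$u_F(0)\le(1+2\epsilon+o(1))\sqrt{8L\lambda}\le(1+3\epsilon)\vartheta$$
for large $M$, which is (12).

*Step 2: duality.* By (12), the functional $(F,e^{-L}\tau)\mapsto F(0)$ has norm at most $\Lambda_0$ on a subspace of $C(\mathcal T_*)\times\mathbb R^{D+1}$ with the maximum norm. Extend it by the Hahn–Banach theorem, and compare the coefficients of $F(0)$ and of each $\tau_l$. This gives a signed measure $\nu$ on $\mathcal T_*$ of total mass one with
$$\|\nu\|+e^L\sum_{l\le D}|I_l|\le\Lambda_0.$$

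*Step 3: the dominating measure.* For each $l\le D$, choose $t_l\in\mathcal T\cap[l+1,l+2]$. In the uniform model, $t_l=\sigma/\lfloor\sigma/(l+1)\rfloor$ works, since $D^2=o(\sigma)$ and $\sigma\le M$. By (1) and Stirling's formula, $p_{t_l}(l)\ge W(t_l)t_l^l/l!\ge e^{-o(L)}$. Also $p_{t_0}(0)\le1/e$. So $|\chi_l(t_l)|\ge e^{-o(L)}$ in both models.

Let $\bar\nu$ be $|\nu|/\Lambda$ plus equal atoms at $t_0,\dots,t_D$ that bring its mass to one. These atoms have total mass at least $1-\Lambda_0/\Lambda$, which is bounded away from zero because $\vartheta$ is. Thus $\bar I_l\ge e^{-o(L)}$ for $l\le D$, and these indices contribute at most $\Lambda^2e^{-2L+o(L)}$ to the sum.

For $l>D$, we use $I_l^2/\bar I_l\le\Lambda\int|\chi_l|\,d|\nu|$. When $t\le t_*$,
$$\sum_{l>D}p_t(l)\le2^{-D}\,\frac{W(t)}{W(2t)}\le e^{-2t_*}.$$
These indices therefore contribute at most $\Lambda^2t_*e^{-2t_*}$. Since $t_*\ge L$ and $e^{-2L}=N^{-1-\epsilon}$, the lemma follows. ∎

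## D Minimax bound proof

### D.1 Proof of Proposition 6

We have $b-c=\delta e^{-\theta}$, so $e_\pm=b\pm\delta$ satisfy $e_-<c<e_+$. Let $x$ be uniform on $d$ shattered points. At each point independently, choose the law $+$ with probability $(c-e_-)/(2\delta)$, and the law $-$ otherwise. Some member of $\mathcal R$ accepts exactly the points of type $-$.

Fix a point $x_i$ and the types of the others. The expected excess loss at $x_i$ is
$$\frac{(e_+-c)(c-e_-)}{2\delta}\Big(\mathbb E_+\hat g(x_i)+1-\mathbb E_-\hat g(x_i)\Big).$$
The first factor equals $\delta(1-e^{-2\theta})/2=ce^{-\theta}$. The two laws of the training sample have squared Hellinger distance at most $n\mathsf h^2/d$, hence total variation distance at most $\mathsf h\sqrt{n/d}$. So the second factor is at least $1-\mathsf h\sqrt{n/d}$. Averaging over $i$ and the types completes the proof. ∎

### D.2 Upper bounds in Theorems 7 and 8

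For Theorem 7(1) and Theorem 8, fix $\epsilon\in(0,1/4)$ and take $D=\lceil\epsilon k\rceil$ and $s=k-2D$ in Section 3. Then $\kappa\sqrt\lambda\ge(1-3\epsilon)\vartheta$ for large $M$.

Since $\log N=o(k)$, Lemma 1 gives $\sup_{l>D}|\alpha_l|=e^{-\Omega(k)}$. Also $\vartheta\le2\sqrt{\log N}$, so this quantity and every fixed negative power of $N$ are $o(e^{-\vartheta})$. As $\vartheta$ is bounded away from zero, we get $\beta\le\operatorname{sech}\theta$ for $\theta=(1-4\epsilon)\vartheta$.

*Theorem 7(1).* Use Lemma 2 with $k_1=D$. Then $\mathbb E\xi^2\le C_\epsilon N^{1-\epsilon}(1+2M/D)$, so $V=O(N^{-\epsilon})$. By (8), the excess loss is at most $ce^{-\theta}+o(e^{-\vartheta})$.

*Theorem 8.* Use (2), and minimize the empirical mean of $(\xi-c)g(x)$ over $\mathcal R$. By (7) and $d/n\le1/N$, the excess loss is at most $2\beta+O(N^{-\epsilon/2})=O(e^{-\theta})$.

In both cases, letting $\epsilon\to0$ sufficiently slowly gives the claim.

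*Theorem 7(2).* Here $k=\Omega(M^{1/3})$ and $\vartheta\le\sqrt k$. Use Lemma 3 with $m=k-1$ and $k_1=1$. Then $V\le(1+4k^2(2e)^{2k})/N\le e^{-k/2}$ for large $k$. The claim follows from (8) and Proposition 5. ∎

### D.3 Lower bounds in Theorems 7 and 8

**The uniform model.** Suppose that we are given a signed measure $\nu$ of mass one and a probability measure $\bar\nu\ge|\nu|/\cosh\theta$ on the sizes $j$. Define two laws of $(a,j)$ by
$$\mathbb P_\pm(a=-1,j)=b\,\bar\nu_j\pm\delta\nu_j,\qquad\mathbb P_\pm(a=+1,j)=(1-b)\,\bar\nu_j\mp\delta\nu_j.$$
These are non-negative by (5). They have error rates $b\pm\delta$, and the size $j$ has law $\bar\nu$ under both.

Fix a pool of $M$ outputs other than $f(x)$. Given $(a,j)$, put $f(x)$ in $A$ if $a=+1$, and fill $A$ up to size $j$ with a uniformly random subset of the pool. Call it a *hit* if $f(x)$ appears among the references. Given $(a,j)$, the probability of a particular sequence of references depends only on its length, its number of distinct values, and whether it is a hit.

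*Theorem 7(2).* Take $\theta=\theta_{k,M}$. By (4) and the Hahn–Banach theorem, there is $\nu$ with $\|\nu\|=\cosh\theta$ such that $\sum_j\nu_jP(1/j)=P(0)$ whenever $\deg P\le k$. Let $\bar\nu=|\nu|/\cosh\theta$.

The number $K$ of distinct references has the same law under $\mathbb P_+$ and $\mathbb P_-$. Given $a=+1$ and $j$, the probability of a hit with $K=i$ is $(i/j)\,\mathbb P(K=i)$. By (6), this is a polynomial in $1/j$ of degree at most $k$ without constant term, so $\nu$ annihilates it. The two laws of the references therefore coincide. Proposition 6 gives $\Delta\ge ce^{-\theta_{k,M}}$ for every $n$, and Proposition 5 completes this case.

*Theorem 7(1).* Take $\theta=(1+4\epsilon)\vartheta$ and the measures of Lemma 10, with $j=\sigma/t$. All these sizes are at least $2k$, since $t=O(L)=o(k)$.

We give the learner more information by drawing references until $k$ distinct values have appeared. The count $U$ and the hit indicator are then sufficient statistics. The law of $U$ is the same under $\mathbb P_\pm$. A correct output is hit with probability $k/j=kt/\sigma$, independently of $U$, so
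$$\mathbb P_\pm(U=l,\text{ hit})=\frac k\sigma\big((1-b)\bar I_l\mp\delta I_l\big).$$
Given $U=l$, a miss is at least as likely as a hit. Using $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$ and $\delta\le1/\Lambda$, we obtain
$$\mathsf h^2\le\frac{8k\delta^2}\sigma\sum_l\frac{I_l^2}{\bar I_l}\le k^{-1}N^{-1-\epsilon+o(1)}.$$
Finally, $n/(dk)=NM/k^2=O(N\log N)$, because $\vartheta$ is bounded away from zero. Thus $\mathsf h^2n/d\to0$, and Proposition 6 gives $\Delta\ge(1-o(1))\,ce^{-(1+4\epsilon)\vartheta}$. Let $\epsilon\to0$.

**The general model.** Again take $\theta=(1+4\epsilon)\vartheta$ and the measures of Lemma 10, and fix $y^*\ne f(x)$. With probability $b\pm\delta$, let $A=\{y^*\}$. Otherwise, draw $t$ according to the remaining mass $(1-b)\bar\nu\mp\delta\nu$, and let $A=\{f(x),y^*\}$ with $\pi(f(x))=t/k$. The model allows this, since $1/M\le t/k=o(1)$.

Draw references until $y^*$ has appeared $k$ times. The count $U$ is sufficient. The probabilities $\mathbb P_\pm(U=l)$ differ by $2\delta|I_l|$, and their average is at least $b\bar I_l\ge c\bar I_l$. Lemma 10 thus gives $\mathsf h^2\le N^{-1-\epsilon+o(1)}$, while $n/d=NM/k=O(N\log N)$.

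Proposition 6 yields $\Delta\ge(1-o(1))\,ce^{-(1+4\epsilon)\vartheta}$. Since $\vartheta\to\infty$ and $\epsilon$ is arbitrary, Theorem 8 follows. ∎
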